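# Prime Powers and Strong Solutions for Generalized Vector Equilibrium Problems with Nonconvex Operators

Claude

*Autonomous unpublished manuscript*

We study strong solutions of parametric generalized vector equilibrium problems whose operator is the $k$-fold Minkowski average of a nonconvex-valued mapping. Let $k\ge2$, $r\ge3$ and $n\ge kr-(r-3)/2$. Consider the upper semicontinuous self-mappings $T$ of an $n$-dimensional compact convex set whose values are $(r-1)$-connected compact polyhedra. We prove that every such $T$ has a point $x$ that is the mean of $k$ points of $T(x)$ if and only if $n\le kr$ and $k$ is a prime power. In the same range, and under the usual continuity and convexity assumptions, this criterion decides whether strong solutions always exist. The counterexamples are scalar variational inequalities, affine in the operator variable. We end with examples, including one on exact equilibria for replicated excess demand.

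## 1. Introduction and Preliminaries

Existence theorems for equilibrium problems with a set-valued operator fall into three groups. The first concerns weak solutions, where the value of the operator may depend on the test point and compact values suffice [1–3]. The second concerns strong solutions and fixed points, where the values are convex, acyclic, or subject to related global conditions [1, 2, 4–7]. The third replaces convexity by averaging and obtains approximate solutions [8].

Lin, Cheng, and Lee [1] obtain weak solutions for compact-valued operators, and strong solutions under additional convexity and minimax conditions. Their Examples 3.5 and 3.6 pass from one situation to the other by convexifying the operator. Starr [8] uses the Shapley–Folkman theorem, by which an average of $k$ copies of a compact set is convex up to an error of order $1/k$. These results raise the question of how much averaging produces an *exact* strong solution.

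Exact averages in a single set have been studied. Kane [9] bounds the size of equal-weight averaging sets in path-connected spaces. Dobbins [10] proves that every point of a $kr$-dimensional convex polytope is the mean of $k$ points of its $r$-skeleton, for every $k$. That skeleton is $(r-1)$-connected. One might therefore expect that, for operators with $(r-1)$-connected values in dimension $n$, averaging $k$ copies suffices whenever $kr\ge n$.

We show that this holds when $k$ is a prime power (Theorem 2.1). Our main result is that it fails for every other $k\ge2$, provided $r\ge3$ and $kr-n\le(r-3)/2$ (Theorem 3.1). The failure occurs for the plain inclusion
$$x\in\tfrac1k\big(T(x)+\cdots+T(x)\big),$$
so it does not come from nonlinear dependence on the operator. For large $r$, this decides in about half of all dimensions $n$ whether the smallest conceivable number $k=\lceil n/r\rceil$ works.

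The existence proof uses the Euler class method of Özaydin [11] and Volovikov [12]. The converse follows the plan behind the counterexamples to the topological Tverberg conjecture [11, 13, 14]: a transfer argument gives a symmetric map, which is then realized geometrically. Our induction on cells is modeled on the work of Weber [15], Mabillard and Wagner [16], and Skopenkov [17]. Their theorems remove coincidences $\varphi(s_1)=\cdots=\varphi(s_k)$ between disjoint simplices. We must remove solutions of $\varphi(s_1)+\cdots+\varphi(s_k)=0$, where simplices and even points may repeat, and we prove the required result in Section 3. Avvakumov and Karasev [18] obtain a different prime power dichotomy, for envy-free division.

We use the setting of [1]. Let $X,Z$ be finite-dimensional real vector spaces, $Y$ a real Hausdorff topological vector space, and $\Delta_1,\Delta_2$ Hausdorff spaces. For a mapping $T$ with values in $2^Z$, put
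$$T^{[k]}(x)=\Big\{\frac{s_1+\cdots+s_k}{k}: s_1,\dots,s_k\in T(x)\Big\}.\tag{1.1}$$
The points $s_i$ need not be distinct. Our standing assumptions are as follows.

- **(A1)** $K:\Delta_2\to2^X$ is continuous with nonempty compact convex values, and $\mathcal K=\bigcup_\eta K(\eta)$.
- **(A2)** For $x\in\mathcal K$, $C(x)\subset Y$ is a proper closed convex cone with nonempty interior, and $x\mapsto Y\setminus(-\operatorname{int}C(x))$ has closed graph.
- **(A3)** $T:\mathcal K\to2^Z$ is upper semicontinuous with nonempty compact values.
- **(A4)** $f:\Delta_1\times Z\times\mathcal K\times\mathcal K\to Y$ is continuous, $f(\xi,s,x,\cdot)$ is $C(x)$-convex, and $f(\xi,s,x,x)\notin-\operatorname{int}C(x)$ for all $s\in T^{[k]}(x)$.

Let $\Gamma_k(\xi,\eta)$ be the set of $x\in K(\eta)$ for which some $s\in T^{[k]}(x)$ satisfies
$$f(\xi,s,x,y)\notin-\operatorname{int}C(x)\quad\text{for all }y\in K(\eta).\tag{1.2}$$
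Then $\Gamma_1$ is the strong solution mapping $\Gamma$ of [1], and $\Gamma_k=\Gamma$ if $T$ has convex values. If $f$ is affine in $s$, then $\Gamma\subset\Gamma_k\subset\Gamma_w$, where $\Gamma_w$ is the weak solution mapping.

A nonempty compact set is *$(r-1)$-acyclic* if its reduced Čech cohomology over every field vanishes in degrees less than $r$. Convex sets and $(r-1)$-connected polyhedra have this property.

## 2. Some Existence Properties for $\Gamma_k(\xi,\eta)$

**Theorem 2.1.** *Assume (A1)–(A4). Let $\dim X=n$, and let the values of $T$ be $(r-1)$-acyclic, where $r\ge1$. Suppose that $k$ is divisible by a prime power $q$ with $qr\ge n$. Then*

1. *$\Gamma_k(\xi,\eta)$ is nonempty for every $(\xi,\eta)$;*
2. *$\Gamma_k$ is upper semicontinuous with compact values.*

*Proof.* (1) Since $T^{[q]}\subset T^{[k]}$, we may take $k=q=p^a$ with $p$ prime. Write $K=K(\eta)$ and suppose that $\Gamma_q(\xi,\eta)=\emptyset$. For $x\in K$ and $s\in T^{[q]}(x)$, the set
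$$\{y\in K:f(\xi,s,x,y)\in-\operatorname{int}C(x)\}$$
is nonempty and convex, and it does not contain $x$. By (A2), membership of a fixed $y$ is an open condition on $(x,s)$. A partition of unity gives a continuous selection $y(x,s)\ne x$.

Choose a closed ball $D$ about the origin with $K\subset\operatorname{int}D$. Extend $T$ and $y$ to $x\in D$ by composing with a retraction onto $K$. We still have $y(x,s)\ne x$.

Let $V=(\mathbb Z/p)^a$, and define the compact $V$-space
$$J=\Big\{\big(x,(t_g,t_gs_g)_{g\in V}\big):x\in D,\ s_g\in T(x),\ t_g\ge0,\ \sum_g t_g=1\Big\}.$$
Where all $t_g=1/q$, the function $y(x,\sum t_gs_g)$ is defined. By Tietze's theorem, retraction onto $K$, and averaging over $V$, it extends to an invariant continuous map $\tilde y:J\to K$. The invariant open sets
$$O_1=\{x\ne\tilde y\},\qquad O_2=\{t_g\ne1/q\text{ for some }g\}$$
cover $J$.

We use Čech cohomology over $\mathbb F_p$. Let $E$ be a finite skeleton of $EV$ of dimension at least $q$, and consider
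$$\pi:J_V=(J\times E)/V\longrightarrow D\times(E/V).$$
The fibers are the $q$-fold joins of the sets $T(x)$. By the Künneth formula, their reduced cohomology vanishes in degrees less than $q(r+1)-1$. The Vietoris–Begle theorem [19, Section 6.9] says that $\pi^*$ is then bijective below this degree and injective in it. The same is true over $\partial D$. By the five lemma, $\pi^*$ is injective on cohomology relative to $\partial D\times(E/V)$ in degrees at most $q(r+1)-1$.

Let $u$ generate $H^n(D,\partial D)$. Let $\chi\in H^{q-1}(E/V)$ be the Euler class of the representation $\{t\in\mathbb R^V:\sum t_g=0\}$. This representation has no trivial summand. Its Euler class is thus a product of nonzero linear forms in the polynomial part of $H^*(BV)$, so $\chi\ne0$. Since $n\le qr$, it follows that
$$\pi^*(u\times\chi)\ne0.\tag{2.1}$$

Over $\partial D$, the homotopy $x-\lambda\tilde y$, $0\le\lambda\le1$, has no zero. Hence $\pi^*u$ is induced by $x-\tilde y$ and comes from a class relative to $(O_1\times E)/V$. The section $(t_g-1/q)_g$ shows that $\pi^*\chi$ comes from a class relative to $(O_2\times E)/V$. These two sets cover $J_V$, so the product vanishes. This contradicts (2.1).

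(2) Let $(\xi_\alpha,\eta_\alpha)\to(\xi,\eta)$, and let $x_\alpha\in\Gamma_k(\xi_\alpha,\eta_\alpha)$ satisfy (1.2) with $s_\alpha$. By (A1) and (A3), along a subnet we have $x_\alpha\to x\in K(\eta)$ and $s_\alpha\to s\in T^{[k]}(x)$. Every $y\in K(\eta)$ is a limit of points $y_\alpha\in K(\eta_\alpha)$. Passing to the limit with (A2) gives $x\in\Gamma_k(\xi,\eta)$. This proves both assertions. □

## 3. Some Nonexistence Properties for $\Gamma_k(\xi,\eta)$

**Theorem 3.1.** *Let $k\ge2$, $r\ge3$ and $n\ge kr-(r-3)/2$ be integers. Let $K_0\subset\mathbb R^n$ be compact and convex with nonempty interior. The following are equivalent.*

(a) *$n\le kr$ and $k$ is a prime power.*

(b) *$\Gamma_k(\xi,\eta)\ne\emptyset$ for every problem satisfying (A1)–(A4) in which $\dim X=n$ and $T$ has $(r-1)$-acyclic values.*

(c) *Every upper semicontinuous $T:K_0\to2^{K_0}$ whose values are nonempty $(r-1)$-connected compact polyhedra has a point $x\in T^{[k]}(x)$.*

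*Proof that (a) implies (b) and (b) implies (c).* The first implication is Theorem 2.1. For the second, take $Y=\mathbb R$, $C=[0,\infty)$, $K\equiv K_0$ and
$$f(\xi,s,x,y)=\langle x-s,\,y-x\rangle.\tag{3.1}$$
Putting $y=s$ in (1.2) gives $x=s$. □

The remaining implication needs Lemmas 3.2–3.5. We use the triangulation theorem and the dimension theory of semialgebraic sets [20]. A set of negative dimension is empty.

**Lemma 3.2.** *Let $W$ be semialgebraic and $\mathcal P$ a finite-dimensional vector space. Let $\Phi:W\times\mathcal P\to\mathbb R^N$ be semialgebraic, with each $\Phi(w,\cdot)$ affine and onto. If $\Lambda\subset\mathbb R^N$ is semialgebraic of codimension at least $\gamma$, then for almost every $\Psi\in\mathcal P$,*
$$\dim\{w:\Phi(w,\Psi)\in\Lambda\}\le\dim W-\gamma.$$

*Proof.* The set $\Phi^{-1}(\Lambda)$ has dimension at most $\dim W+\dim\mathcal P-\gamma$. Apply the fiber dimension formula to its projection to $\mathcal P$. □

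Often $\mathcal P$ will be the space of polynomial maps $\mathbb R^n\to\mathbb R^n$ of bounded degree. We take the bound so large that values and first derivatives can be prescribed at any $k^2$ distinct points.

Triangulate $Q=[-1,1]^n$ with simplices of diameter less than $1/4$. Let $L$ be the $r$-skeleton, and put
$$M=\bigcup_\sigma(\sigma\cap L)^k,\qquad F_\varphi(s_1,\dots,s_k)=\sum_{h=1}^k\varphi(s_h),$$
where $\sigma$ runs over all simplices and $\varphi:L\to\mathbb R^n$ is continuous. The cells of $M$ are products of simplices, and the symmetric group $G=S_k$ permutes the factors. We seek $\varphi$ such that $F_\varphi$ has no zero on $M$ and
$$|\varphi(s)-s|<\tfrac12\quad\text{for }s\in L\cap\partial Q.\tag{3.2}$$

In Lemmas 3.3–3.5, $k$ is not a prime power and $j=kr-n$ satisfies $0\le j\le(r-3)/2$. Thus
$$n-(k-1)r=r-j\ge j+3.\tag{3.3}$$

Fix an $n$-simplex $\sigma_0$ containing the origin. It is disjoint from $\partial Q$. Let $M_0\subset M$ be the invariant subcomplex consisting of

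- the sets $(\sigma\cap L)^k$ with $\sigma\ne\sigma_0$;
- the cells having two factors in a common simplex of $L$;
- the cells of dimension at most $n-2$.

The factors of any other cell are distinct faces of $\sigma_0$, so $G$ permutes those cells freely.

Let $M'\supset M_0$ be an invariant subcomplex. Call $(\varphi,M')$ *admissible* if (3.2) holds and $F_\varphi|_{M'}$ extends to an invariant continuous map $g:M\to\mathbb R^n\setminus\{0\}$. Admissibility survives a uniformly small change of $\varphi$ to $\varphi'$, since we can replace $g$ by $g+F_{\varphi'}-F_\varphi$.

**Lemma 3.3.** *For almost every $w\in\operatorname{int}\sigma_0$, the map $\varphi(s)=s-w$ makes $(\varphi,M_0)$ admissible.*

*Proof.* Condition (3.2) is clear. For $1\le l<k$ and $0\le t\le1$, put
$$F^l_t=\sum_{h\le l}\varphi(s_h)+t\sum_{h>l}\varphi(s_h).$$
This homotopy is invariant under $G_l=S_l\times S_{k-l}$. It vanishes only when $w$ is the corresponding weighted mean of the $s_h$.

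On cells of the first kind in $M_0$, this mean lies outside $\operatorname{int}\sigma_0$. On the other two kinds, as $t$ varies, the means fill sets of dimension at most $(k-1)r+1$ and $n-1$, respectively. At $t=0$, the means over all of $M$ fill a set of dimension at most $lr$. All three numbers are less than $n$. So for almost every $w$, the homotopy $F_t^l$ has no zero on $M_0$, and $F_0^l$ has no zero on $M$.

The map $F_\varphi|_{M_0}$ defines a stable cohomotopy class in $\pi_s^{n-1}(M_0/G)$. Let $o\in\pi_s^n(M/G,M_0/G)$ be its coboundary. We have shown that $o$ pulls back to zero on each pair $(M/G_l,M_0/G_l)$.

Excise an invariant regular neighborhood of $M_0$. The projections $p_l$ from the $G_l$-quotients to the $G$-quotient become coverings of finite complex pairs, of degrees $\binom kl$. Such a covering has a stable transfer map $\operatorname{tr}_l$ for which $p_l\circ\operatorname{tr}_l$ induces multiplication by the degree on relative integral homology [21, Chapter 4].

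These degrees have greatest common divisor $1$. Indeed, if $p^a$ is the largest power of a prime $p$ dividing $k$, with $a\ge0$, then $p^a<k$, and $p\nmid\binom{k}{p^a}$ by Lucas's theorem. Choose integers $a_l$ with $\sum a_l\binom kl=1$. The stable self-map $\sum a_l\,p_l\circ\operatorname{tr}_l$ induces the identity on homology, so it is a stable equivalence. It annihilates $o$, and hence $o=0$.

Finally, $\dim M=n+j\le2n-4$. By Freudenthal's theorem, stable classes on $M/G$ and $M_0/G$ correspond bijectively to homotopy classes of maps to $S^{n-1}$. The required extension therefore exists. □

Now let $(\varphi,M')$ be admissible, and let $e$ be a cell not in $M'$ with $\partial e\subset M'$. Write $e=\tau\times B$, where $\tau$ is the first factor. For $A=(a_2,\dots,a_k)\in B$, put $\varphi_B(A)=\sum\varphi(a_h)$. Set
$$\dim e=n+i,\qquad d=\dim\tau,\qquad m=\dim B,\qquad c=n-m=d-i.$$
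Then $-1\le i\le j$, and every factor of $e$ has dimension at least $r-j+i$. By (3.3),
$$c\ge j+3,\qquad d\le2c-3,\qquad i+2+(k-1)r<n.\tag{3.4}$$

A zero of $F_\varphi$ in $e$ is an intersection of $\varphi(\tau)$ with $H=-\varphi_B(B)$. The next lemma encloses all these intersections in a contractible set.

**Lemma 3.4.** *After an arbitrarily small change, $\varphi$ is polynomial and the following objects exist: compact contractible semialgebraic sets $P\subset\Omega\subset\mathbb R^{n+2}$, with $\Omega\cap L=\tau$ and $P\cap\partial\tau=\emptyset$, and a continuous extension $\psi:L\cup\Omega\to\mathbb R^n$ of $\varphi$. They satisfy:*

1. *For a simplex $\rho$ of $L$, put $\hat\rho=\rho\cup\Omega$ if $\rho\supset\tau$, and $\hat\rho=\rho$ otherwise. Then $F_\psi$ has no zero on $\hat\rho_1\times\cdots\times\hat\rho_k$ for any cell $\rho_1\times\cdots\times\rho_k$ of $M'$.*
2. *$\Omega\cap\psi^{-1}(H)=P$.*
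3. *Each point of $\psi(P)$ has exactly one preimage under $-\varphi_B$. This preimage is interior to $B$, and $d\varphi_B$ is injective there.*

*Proof. Step 1: the zero set.* Approximate $\varphi$ by a polynomial and add a small generic polynomial. By Sard's theorem, we may assume that $0$ is a regular value of $F_\varphi|_e$. Its zero set $S$ is a compact manifold of dimension $i$ in $\operatorname{int}e$, possibly empty.

The entries of a point of $\operatorname{int}e$ are distinct. Lemma 3.2 therefore gives three further generic properties.

- The set $B_{\rm sing}\subset\operatorname{int}B$ where $d\varphi_B$ is not injective has codimension at least $c+1$.
- No $(u,A)\in S$ has $A\in B_{\rm sing}$, because $n+i<n+c+1$.
- The projection $S\to\tau$ is injective. Indeed, the triples $(u,A,A')$ with $A\ne A'$ form a set of dimension $2n+i-c<2n$, while the two zero equations impose $2n$ independent conditions.

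Thus $S=\{(u,A(u)):u\in P_0\}$, where $P_0\subset\operatorname{int}\tau$ is compact and $A$ is continuous and semialgebraic. Let $\Sigma\subset\mathbb R^n$ be the Zariski closure of the set of all entries of points of $S$. Then $\dim\Sigma\le i$. Choose a real polynomial $\beta$ whose zero set is $\Sigma$.

*Step 2: a cone that maps into $H$.* Let $o_1,o_2$ be the last two basis vectors of $\mathbb R^{n+2}$. Let $P$ be the cone over $P_0$ with apex $o_1$, where the cone over the empty set is its apex. For $A_*\in\operatorname{int}B$, extend $A$ to $P$ by $A(o_1)=A_*$ and
$$A\big((1-t)u+to_1\big)=(1-t)A(u)+tA_*.$$
The points of $B$ that lie in $B_{\rm sing}$ or have an entry in $\Sigma$ form a set of codimension at least $j+3>\dim P$. By Lemma 3.2, we can choose $A_*$ so that $A(P\setminus P_0)$ avoids this set.

Replace $\varphi$ by $\varphi+\beta\Psi$, with $\Psi$ a small generic polynomial map. Every point of $S$ remains a zero. No new zero appears in $e$: by regularity, each small normal disc of $S$ contains exactly one zero, and there is none away from $S$. Also, $d\varphi_B$ remains injective on the compact set $A(P)$. With this new $\varphi$, define
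$$\psi=\varphi\ \text{ on }L,\qquad\psi(y)=-\varphi_B(A(y))\ \text{ on }P.$$
The two definitions agree on $P_0$.

Consider a $k$-tuple with $l\ge1$ entries $y_1,\dots,y_l$ in $P\setminus P_0$ and $k-l$ entries in $L$. Its $\psi$-sum is the integral of $\varphi$ against a finitely supported signed measure $\mu$. Each of the $k-l$ entries in $L$ contributes mass $+1$. Each of the $l(k-1)$ entries of $A(y_1),\dots,A(y_l)$ contributes mass $-1$, and these entries lie outside $\Sigma$.

If $\mu$ is nonzero outside $\Sigma$, then $\Psi\mapsto\int\beta\Psi\,d\mu$ maps onto $\mathbb R^n$. The tuples in question form a set of dimension at most $l(i+1)+(k-l)r<n$. By Lemma 3.2, none of these has sum zero for generic $\Psi$.

If $\mu$ vanishes outside $\Sigma$, all its negative masses cancel, so $l(k-1)\le k-l$. This forces $l=1$, and the tuple is, up to order,
$$(y,A(y)),\qquad y\in P\setminus P_0.\tag{3.5}$$

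*Step 3: a second cone.* Let $R\subset\tau$ consist of the barycenter of $\tau$ and the segments joining it to $P_0$. Then $R$ is contractible and $\dim R\le i+1$. Let $P'$ be the cone over $R\cup P$ with apex $o_2$, and put $\Omega=\tau\cup P'$. The sets $\tau$, $P'$ and $\tau\cap P'=R$ are contractible, so $\Omega$ is contractible. Extend $\psi$ by
$$\psi\big((1-t)y+to_2\big)=(1-t)\psi(y)+tv.$$

The $k$-tuples in $L\cup\Omega$ having an entry in $P'\setminus(R\cup P)$ form a set of dimension at most $i+2+(k-1)r<n$. In each of their sums, $v$ has a positive coefficient. For generic $v$, none of these sums vanishes.

Consequently, the only zeros of $F_\psi$ outside $L^k$ are the permutations of (3.5). If one of them lay in $\hat\rho_1\times\cdots\times\hat\rho_k$, then $\rho_1\times\cdots\times\rho_k$ would have a permuted copy of $e$ as a face. This is impossible for a cell of $M'$. Since $F_\varphi$ has no zero on $M'$, assertion (1) follows. The same list of zeros, together with the description of $S$, gives (2) and shows that $A(y)$ is the unique preimage in (3). □

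**Lemma 3.5.** *There is a map $\varphi'$ such that $(\varphi',M'\cup Ge)$ is admissible.*

*Proof. Step 1: thickening $\Omega$.* Apply Lemma 3.4, and let $g$ witness admissibility for the resulting $\varphi$. By (3) and compactness, $H$ is a smooth submanifold of codimension $c$ near $\psi(P)$.

Fix a small $\varepsilon>0$, and let $D\subset\mathbb R^c$ be the closed $\varepsilon$-ball. Take a sufficiently small closed regular neighborhood $U$ of $P$ in $\Omega$, disjoint from $\partial\tau$. It is contractible. For $y\in U$, let $b(y)$ be the point of $H$ nearest to $\psi(y)$. The normal bundle of $H$ pulls back trivially to $U$, so
$$\psi(y)=b(y)+\nu(y)z(y),\qquad y\in U.$$
Here $\nu(y)$ is a continuous family of isometries from $\mathbb R^c$ onto the normal spaces, and $z:U\to D$ is continuous with $z^{-1}(0)=P$.

Form $\Omega_1$ by attaching $U\times D$ to $\Omega$, identifying $y\in U$ with $(y,z(y))$. Extend $\psi$ by
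$$\psi(y,v)=b(y)+\nu(y)v.$$
The space $\Omega_1$ deformation retracts onto $\Omega$, and the retraction changes $\psi$ by at most $2\varepsilon$. Thus $\Omega_1$ is contractible, and for small $\varepsilon$, Lemma 3.4(1) holds with $\Omega_1$ in place of $\Omega$.

Put $\Omega_0=\Omega_1\setminus(U\times\{0\})$. Then $\partial\tau\subset\Omega_0$ and, for small $\varepsilon$,
$$\psi(\Omega_0)\cap H=\emptyset.\tag{3.6}$$
For small $\delta$, the set $U\times\{|v|<\delta\}$ is open in $\Omega_1$ and contractible. Together with $\Omega_0$ it covers $\Omega_1$, and their intersection has the homotopy type of $S^{c-1}$. Since $c\ge3$, the theorems of van Kampen, Mayer–Vietoris and Whitehead show that, for $y_0\in P$, the inclusion
$$\{y_0\}\times(D,\partial D)\longrightarrow(\Omega_1,\Omega_0)\tag{3.7}$$
is a weak equivalence of pairs.

*Step 2: the sum map is a suspension.* For $\theta:(D^l,S^{l-1})\to(\Omega_1,\Omega_0)$, define
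$$\mathcal S(\theta):\partial(D^l\times B)\to\mathbb R^n\setminus\{0\},\qquad(u,A)\mapsto\psi(\theta(u))+\varphi_B(A).$$
There is no zero on $S^{l-1}\times B$ by (3.6). There is none on $D^l\times\partial B$ by Lemma 3.4(1), because $\tau\times\partial B\subset M'$.

For the disc (3.7), the sum has exactly one zero in $D\times B$, and this zero is nondegenerate. Its boundary map therefore has degree $\pm1$. Every $\theta$ is homotopic to the cone on a map $S^{l-1}\to\partial D$, and taking the product with $B$ suspends that map $m$ times. Hence, up to sign,
$$\mathcal S:\pi_l(\Omega_1,\Omega_0)\cong\pi_{l-1}(S^{c-1})\longrightarrow\pi_{l+m-1}(S^{n-1})$$
is the iterated suspension. Since $d\le2c-3$, Freudenthal's theorem shows that it is injective for $l=d$ and surjective for $l=d+1$.

*Step 3: removing the zeros.* For the inclusion $\theta_0:(\tau,\partial\tau)\to(\Omega_1,\Omega_0)$, we have $\mathcal S(\theta_0)=g|_{\partial e}$, which is null-homotopic. By injectivity, there is a homotopy $\theta_t:\tau\to\Omega_1$, fixed on $\partial\tau$, with $\theta_1(\tau)\subset\Omega_0$. Define
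$$\omega:\partial(e\times[0,1])\to\mathbb R^n\setminus\{0\}$$
to be $g$ on $e\times\{0\}$ and $\psi(\theta_t(u))+\varphi_B(A)$ on the remaining faces.

We can arrange that $\omega$ is null-homotopic. To see this, make $\theta_1$ constant on a small $d$-disc in $\operatorname{int}\tau$. Along this disc, glue to $\tau\times[0,1]$ a $(d+1)$-disc representing a class $\alpha\in\pi_{d+1}(\Omega_1,\Omega_0)$. After reparametrization this gives another homotopy of the same kind. The product of its domain with $B$ consists of two balls meeting in a ball on which the sum has no zero. So the class of $\omega$ changes by $\pm\mathcal S(\alpha)$. By surjectivity, a suitable $\alpha$ makes it zero.

Extend $\theta_t$, one simplex at a time, to a homotopy $L\to L\cup\Omega_1$ starting at the inclusion. Keep it fixed on simplices not containing $\tau$, and require $\theta_t(\rho)\subset\rho\cup\Omega_1$ on the others. Put $\varphi_t=\psi\circ\theta_t$. These maps are unchanged on $L\cap\partial Q$, and $F_{\varphi_t}$ has no zero on $M'$ by Lemma 3.4(1).

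A null-homotopy of $\omega$ extends $F_{\varphi_t}|_{M'}$ over $e\times[0,1]$, as a zero-free homotopy from $g$ to $F_{\varphi_1}$. Copy this extension to the other cells of the free orbit $Ge$. Then extend over $M$ by the homotopy extension property in $M/G$. The final map witnesses admissibility for $\varphi'=\varphi_1$. □

We can now finish the proof of the theorem.

*Proof that (c) implies (a).* Suppose that (a) fails. We first obtain a piecewise linear embedding $\varphi:L\to\mathbb R^n$ that satisfies (3.2) and for which $F_\varphi$ has no zero on $M$.

If $n>kr$, take $\varphi(s)=s-w$ with $w$ small and generic. Otherwise $k$ is not a prime power and (3.3) holds. Start with Lemma 3.3, and apply Lemma 3.5 to the orbits of cells in order of increasing dimension, until $M'=M$. Since $k\ge6$, we have $n>2r$. The resulting map can therefore be approximated by a piecewise linear embedding with the same two properties.

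For $x\in Q$, let $\sigma(x)$ be the simplex spanned by the vertices whose barycentric coordinate at $x$ is largest. Then $\sigma(x')\subset\sigma(x)$ for all $x'$ near $x$. For $\lambda>0$, define
$$T(x)=x-\lambda\,\varphi\big(\sigma(x)\cap L\big).\tag{3.8}$$
This mapping is upper semicontinuous. Each value is a polyhedron homeomorphic to the $r$-skeleton of a simplex, so it is $(r-1)$-connected.

If $x$ is sufficiently near the facet $x_h=\pm1$, then $\sigma(x)$ lies in that facet. By (3.2), the $h$th coordinate of $\varphi$ has the same sign as $x_h$ on $\sigma(x)\cap L$. Hence $T(Q)\subset Q$ for small $\lambda$. A point $x\in T^{[k]}(x)$ would give a zero of $F_\varphi$ in $(\sigma(x)\cap L)^k\subset M$, so no such point exists.

Finally, after scaling and translation we may assume $Q\subset K_0$. Composing $T$ with a retraction $K_0\to Q$ contradicts (c). □

The following examples illustrate Theorems 2.1 and 3.1.

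*Example 3.6.* Let the values of $T$ be $2$-connected polyhedra, so that $r=3$. The least $k$ that guarantees a point $x\in T^{[k]}(x)$ is as follows.

| $n$ | 6 | 9 | 12 | 15 | **18** | 21 | 24 | 27 | **30** |
|---|---|---|---|---|---|---|---|---|---|
| least $k$ | 2 | 3 | 4 | 5 | **7** | 7 | 8 | 9 | **11** |

More generally, let $r\ge3$ and $kr-(r-3)/2\le n\le kr$. If $k\ge2$ is not a prime power but $k+1$ is, then the least number is $k+1$. Numbers $l<k$ fail because $n>lr$, by the construction with $\varphi(s)=s-w$.

*Example 3.7.* Let $n=kr$, and suppose that $\varphi$ satisfies (3.2) and is affine on every simplex of $L$. Its affine extension to the simplices of $Q$ has a zero, by degree theory. Dobbins's theorem [10], applied to an $n$-simplex containing this zero, gives a zero of $F_\varphi$ on $M$, for every $k$. Our construction shows that this conclusion fails for continuous $\varphi$ when $r\ge3$ and $k\ge2$ is not a prime power.

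*Example 3.8.* Let $k,r,n$ be as in Theorem 3.1, and let $\Pi\subset\mathbb R^{n+1}$ be the price simplex. Consider upper semicontinuous excess demand mappings $\zeta:\Pi\to2^{\mathbb R^{n+1}}$ with compact $(r-1)$-acyclic values and with $\langle x,z\rangle=0$ for $z\in\zeta(x)$. An equilibrium of the $k$-fold replica is a price $x$ together with $z_1,\dots,z_k\in\zeta(x)$ such that $\sum z_h\le0$. All these mappings have such an equilibrium exactly when (a) holds.

Sufficiency follows from Theorem 2.1 with $f(\xi,s,x,y)=\langle s,x-y\rangle$. For necessity, take a counterexample $T$ to (c) on $\Pi$ and put
$$\zeta(x)=\{s-x-\langle x,s-x\rangle\mathbf 1:s\in T(x)\},$$
where $\mathbf 1=(1,\dots,1)$. This set is an affine copy of $T(x)$. At an equilibrium, the means $\bar z$ and $\bar s$ would satisfy
$$|\bar s-x|^2=\langle\bar s-x,\bar z\rangle=\langle\bar s,\bar z\rangle\le0.$$
This would give $x\in T^{[k]}(x)$, which is impossible.

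Theorem 3.1 does not cover $r=1,2$ or dimensions $n<kr-(r-3)/2$. There, Theorem 2.1 gives only a sufficient condition. In particular, we leave the following question open. If $n$ is not a prime power, must an upper semicontinuous self-mapping of the $n$-ball with nonempty compact connected values have a point $x\in T^{[n]}(x)$?

## References

[1] Y.-C. Lin, P.-J. Cheng, and S.-L. Lee, "The convergent behavior for parametric generalized vector equilibrium problems," *Journal of Applied Mathematics*, vol. 2012, Article ID 183040, 2012.

[2] Y.-C. Lin, "On generalized vector equilibrium problems," *Nonlinear Analysis*, vol. 70, pp. 1040–1048, 2009.

[3] I. V. Konnov and J. C. Yao, "On the generalized vector variational inequality problem," *Journal of Mathematical Analysis and Applications*, vol. 206, pp. 42–58, 1997.

[4] S. Kakutani, "A generalization of Brouwer's fixed point theorem," *Duke Mathematical Journal*, vol. 8, pp. 457–459, 1941.

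[5] S. Eilenberg and D. Montgomery, "Fixed point theorems for multi-valued transformations," *American Journal of Mathematics*, vol. 68, pp. 214–222, 1946.

[6] R. Connelly, "An extension of Brouwer's fixed-point theorem to nonacyclic, set valued functions," *Proceedings of the American Mathematical Society*, vol. 43, pp. 214–218, 1974.

[7] L. Górniewicz, *Topological Fixed Point Theory of Multivalued Mappings*, 2nd edition, Springer, 2006.

[8] R. M. Starr, "Quasi-equilibria in markets with non-convex preferences," *Econometrica*, vol. 37, pp. 25–38, 1969.

[9] D. M. Kane, "Small designs for path-connected spaces and path-connected homogeneous spaces," *Transactions of the American Mathematical Society*, vol. 367, pp. 6387–6414, 2015.

[10] M. G. Dobbins, "A point in a $nd$-polytope is the barycenter of $n$ points in its $d$-faces," *Inventiones Mathematicae*, vol. 199, pp. 287–292, 2015.

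[11] M. Özaydin, "Equivariant maps for the symmetric group," preprint, University of Wisconsin–Madison, 1987.

[12] A. Yu. Volovikov, "On a topological generalization of the Tverberg theorem," *Mathematical Notes*, vol. 59, pp. 324–326, 1996.

[13] I. Mabillard and U. Wagner, "Eliminating higher-multiplicity intersections, I. A Whitney trick for Tverberg-type problems," arXiv:1508.02349.

[14] P. V. M. Blagojević, F. Frick, and G. M. Ziegler, "Barycenters of polytope skeleta and counterexamples to the topological Tverberg conjecture, via constraints," *Journal of the European Mathematical Society*, vol. 21, pp. 2107–2116, 2019.

[15] C. Weber, "Plongements de polyèdres dans le domaine métastable," *Commentarii Mathematici Helvetici*, vol. 42, pp. 1–27, 1967.

[16] I. Mabillard and U. Wagner, "Eliminating higher-multiplicity intersections, II. The deleted product criterion in the $r$-metastable range," arXiv:1601.00876.

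[17] A. Skopenkov, "Eliminating higher-multiplicity intersections in the metastable dimension range," arXiv:1704.00143.

[18] S. Avvakumov and R. Karasev, "Envy-free division using mapping degree," *Mathematika*, vol. 67, pp. 36–53, 2021.

[19] E. H. Spanier, *Algebraic Topology*, McGraw-Hill, 1966.

[20] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[21] J. F. Adams, *Infinite Loop Spaces*, Princeton University Press, 1978.
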